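# WF-SGD: Optimal Descent for Every Owner under Individualized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *individualized differential privacy* (IDP), gradients from less private owners can dominate an update and raise the loss of more private owners. The INO-SGD algorithm softens this *minority initial drop* (MID) through a reweighting that leaves the privacy accounting unchanged. We ask whether such a reweighting can remove MID altogether, and how much progress it can then guarantee to every owner. With three or more owners, weights based on losses cannot remove it. We propose *water-filling SGD* (WF-SGD), whose update before noise never conflicts with any owner's batch gradient. Its worst-owner progress is given by an explicit water-filling equation, and we prove a matching lower bound for every aggregator with the same sensitivities. *The bounds hold for all privacy budgets and agree up to a constant that is independent of the number of owners and the dimension.* We also show that no aggregator is near-optimal on every batch: with $N$ owners, the best competitive ratio is $\Theta(\sqrt N)$.

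## 1 Introduction

Models are often trained on data from several owners who want different levels of privacy. IDP-SGD (Boenisch et al., 2023) meets these demands by giving each owner its own sampling rate or clipping threshold. Tian et al. (2026) discovered a side effect: even on balanced data, training can move against the more private owners. Since privacy limits the number of iterations, training may end before these owners recover.

Their remedy, INO-SGD, ranks each batch by loss and down-weights its tail. Although one datum can change many weights, it moves the weighted sum by no more than its own clipping threshold. **The reweighting is therefore free: it needs no extra noise or privacy budget.** It helps empirically, but it does not guarantee that any particular owner's loss decreases.

This raises our first question: **(I) Can a free reweighting remove MID altogether?** In Sec. 3.1, we show that loss-based weights cannot, and that standard conflict-avoiding rules have unbounded sensitivity. In Sec. 3.2, we construct a free rule that succeeds.

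The zero update also harms nobody, so speed matters: **(II) How much progress can a free rule guarantee to every owner?** Let $b_n$ be owner $n$'s expected number of sampled data times its clipping threshold. Let $m$ be the largest progress that a unit step can give all owners at once, and $k_n$ the largest it can give owner $n$ while harming nobody. In Sec. 3.3, we prove that **the minimax answer is $\Theta(m\Lambda)$**, where $\Lambda$ solves

$$\sum_{n=1}^N\left(\frac{\Lambda}{b_nk_n}-\sqrt{\frac m{k_n}}\right)_+^2=1. \tag{1}$$

The lower bound also covers rules that are allowed to cause MID. In the minimax sense, forbidding MID thus costs only a constant factor. All proofs are in App. A.

## 2 Background and Related Works

### 2.1 Individualized Differential Privacy and Free Aggregators

There are $N\ge2$ owners. Owner $n$ has a dataset $D_n$, a sampling rate $q_n$ and a clipping threshold $C_n$. At a given iteration, a datum $d$ is described by its owner $o(d)$, its loss, and its clipped gradient $\bar g_d\in\mathbb R^r$. The latter may be any vector of norm at most $C_{o(d)}$.

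A *batch* $B$ is a finite multiset of data. During training, each datum enters $B$ independently with probability $q_{o(d)}$. An *aggregator* $\Phi$ maps batches to $\mathbb R^r$ and gives the update

$$\theta^+=\theta-\eta\big(\Phi(B)+\mathcal N(0,\sigma^2I)\big).$$

**Definition 2.1 (Free aggregator).** $\Phi$ is *free* if $\|\Phi(B\cup\{d\})-\Phi(B)\|\le C_{o(d)}$ for all $B$ and $d$.

This is the *modular sensitivity* bound satisfied by both IDP-SGD and INO-SGD. Their privacy analysis uses no other property of $\Phi$.

**Theorem 2.2 (Mironov et al., 2019, applied per owner).** Let $\Phi$ be free, and let two datasets differ by one datum of owner $n$. The Rényi divergences of order $\alpha>1$ between the two noisy aggregates are at most those between $\mathcal N(0,\sigma^2)$ and $(1-q_n)\mathcal N(0,\sigma^2)+q_n\mathcal N(C_n,\sigma^2)$, in the corresponding directions.

### 2.2 MID and Relevance to This Work

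Put $b_n=q_n|D_n|C_n$. For two owners whose gradients meet at angle $\angle$, Tian et al. (2026, Thm. 3.1) guarantee that IDP-SGD decreases both losses under the condition

$$1+\cos(\angle)\,b_2/b_1>\varsigma, \tag{2}$$

where $\varsigma>0$ depends on the problem. They also show that MID can occur when the left side is negative. **We seek a guarantee that needs no condition on the ratio $b_2/b_1$.**

We treat the $b_n$ as fixed public constants, as IDP-SGD treats the expected batch size. Define

$$g_n(B)=\frac1{b_n}\sum_{d\in B:\,o(d)=n}\bar g_d,\qquad a_n=\frac{C_n}{b_n}.$$

One datum moves $g_n$ by at most $a_n$, and IDP-SGD uses the aggregator $\sum_n b_ng_n$. We write $g=(g_1,\dots,g_N)$ and $g\lambda=\sum_n\lambda_ng_n$.

## 3 Methodology

### 3.1 MID-Free Aggregation

**Definition 3.1 (Progress).** The *progress* of $\Phi$ on $B$ is $\operatorname{prog}(\Phi,B)=\min_n\langle\Phi(B),g_n(B)\rangle$. We call $\Phi$ *MID-free* if its progress is nonnegative on every batch.

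In multi-objective optimization, this property is called *non-conflicting* (Quinton & Rey, 2024). No choice of INO-SGD's importance function achieves it with nonzero weights:

**Proposition 3.2 (Losses do not suffice).** Let $N\ge3$ and $r\ge2$. Let $\Phi(B)=\sum_d\rho_d\bar g_d$, where the weights $\rho_d\ge0$ depend only on owners and losses. Fix any owners and losses for which every owner appears and some weight is positive. Then there are gradients, all having cosine $2/5$ with a common direction, for which the progress is negative.

**Unsuitability of existing works.** The closest works fall into three groups.

1. **Non-conflicting aggregators.** MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) is $1/2$-Hölder but not Lipschitz (Svaiter, 2018). Since it is homogeneous, scaling up the batch makes its sensitivity unbounded. UPGrad and dual-cone projection (Quinton & Rey, 2024) also have unbounded sensitivity, by Thm. 3.9(a) below.
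2. **Stabilized MGDA.** A fixed ridge penalty on the weights (Fernando et al., 2023) gives stability but permits conflicts. Huang & Chen (2026) prove that MGDA is Lipschitz on bounded sets of gradients that are quantitatively affinely independent. Elsewhere their method uses fixed weights. Our guarantees need no nondegeneracy and respect a separate sensitivity for each owner.
3. **Privacy with constraints.** Cummings & Durfee (2020) modify a function to meet individual sensitivity bounds, without a descent constraint. Muñoz Medina et al. (2021) keep private solutions feasible by tightening constraints whose right-hand sides are private. Here the constraint vectors themselves are private.

### 3.2 The WF-SGD Algorithm

**Definition 3.3 (Profile and water level).** The *profile* of $g$ is $(m,k)=(m,k_1,\dots,k_N)$, where

$$m=\max_{\|u\|\le1}\min_n\langle u,g_n\rangle=\min\Big\{\|g\lambda\|:\lambda\ge0,\ \textstyle\sum_n\lambda_n=1\Big\},$$

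$$k_n=\max\{\langle v,g_n\rangle:\|v\|\le1,\ \langle v,g_j\rangle\ge0\ \forall j\}=\min\{\|g\lambda\|:\lambda\ge0,\ \lambda_n=1\}.$$

The *water level* $\Lambda(m,k)$ is the positive solution of (1), with $\Lambda=0$ if $m=0$. We also put $\kappa=\min_n b_nk_n$.

Both equalities are the standard duality for the distance from the origin to a closed convex set. The vector $k$ is the ideal point of bargaining theory (Kalai & Smorodinsky, 1975). Each $k_n$ is also the smallest change in $g_n$ that destroys all common descent directions, a one-row version of Renegar's (1994) distance to ill-posedness.

Every profile with $m>0$ is *admissible*, meaning that $0<m\le k_n$ for all $n$ and $\sum_nm/k_n\ge1$ (Lemma A.1).

The idea behind WF-SGD is that **an update which may react only weakly to an owner must keep a larger safety margin for that owner.** We impose the descent constraints softly, as in a soft-margin SVM with squared slack (Cortes & Vapnik, 1995). More private owners receive softer constraints, and their targets are raised to compensate. Raising targets lengthens the solution. Eq. (1) selects the largest $\Lambda$ for which our bound on this length at most doubles.

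> **Algorithm 1: One iteration of WF-SGD.**
>
> 1. Sample $B$, clip its gradients, and compute $g$ and its profile $(m,k)$.
> 2. If $m=0$, set $\Phi_{\rm WF}=0$ and go to Line 6.
> 3. Solve (1) for $\Lambda$. Set $y_n=\dfrac{\Lambda}{b_n\sqrt{mk_n}}$, $\ t_n=1+(y_n-1)_+^2$ and $\tau_n=\dfrac{\Lambda^2}{9b_n^2}$.
> 4. Compute $\lambda=\arg\min_{\lambda\ge0}\ \tfrac12\|g\lambda\|^2+\sum_n\big(\tfrac12\tau_n\lambda_n^2-t_n\lambda_n\big)$.
> 5. Set $\rho_n=\dfrac{m\Lambda\lambda_n}{30b_n}$ and $\Phi_{\rm WF}=\sum_{d\in B}\rho_{o(d)}\bar g_d=\dfrac{m\Lambda}{30}\,g\lambda$.
> 6. Update $\theta\leftarrow\theta-\eta\big(\Phi_{\rm WF}+\mathcal N(0,\sigma^2I)\big)$.

Beyond IDP-SGD, an iteration needs the Gram matrix of $g$, one scalar equation, and $N+2$ convex quadratic programs in $N$ variables. There are no new hyperparameters.

### 3.3 Theoretical Analysis of WF-SGD

#### 3.3.1 Privacy Guarantee of WF-SGD

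**Theorem 3.4 (Privacy).** $\Phi_{\rm WF}$ is $b_n$-Lipschitz in $g_n$ for each $n$, and is therefore free.

By Thm. 2.2 and adaptive composition, **WF-SGD has the same privacy guarantee as IDP-SGD and INO-SGD** for the same parameters. The profile and weights are never released, and the theorem accounts for their dependence on the data.

#### 3.3.2 WF-SGD Removes MID

**Theorem 3.5 (Balance).** On every batch, all $\rho_n$ lie in $[0,1]$, and

$$\operatorname{prog}(\Phi_{\rm WF},B)\ge\frac{m\Lambda}{42},\qquad\|\Phi_{\rm WF}(B)\|\le\frac\Lambda{15}.$$

Thus WF-SGD is MID-free and, like INO-SGD, only down-weights. The guarantee transfers to the owners' losses $\mathcal L_n$, each of which may be scaled by any positive constant.

**Theorem 3.6 (Every loss decreases).** Let each $\mathcal L_n$ be $L$-smooth. Let $m>0$ and $\Lambda$ be computed from $(\nabla\mathcal L_n(\theta))_n$. Suppose that $\mathbb E\max_n\|g_n(B)-\nabla\mathcal L_n(\theta)\|^2\le\nu^2$ and $m\ge20\nu$. If $\eta\le m\Lambda/\big(60L(\Lambda^2+r\sigma^2)\big)$, then

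$$\mathbb E\,\mathcal L_n(\theta^+)\le\mathcal L_n(\theta)-\eta m\Lambda/120\qquad\text{for every }n.$$

The error $\nu$ covers sampling noise and clipping bias. If clipping is inactive and $\mathcal L_n$ is owner $n$'s mean loss divided by $C_n$, we may take $\nu^2=\sum_n(1-q_n)/(q_n|D_n|)$. This vanishes for full batches. Unlike Cond. (2), the hypothesis places no restriction on the ratios between budgets.

Under subsampling, some condition on the dataset is unavoidable:

**Proposition 3.7.** Let $q_1<1/2$ and let $\Phi$ be free. Suppose $\langle\mathbb E\Phi(B),\mathbb Eg_n(B)\rangle\ge0$ for every dataset and every $n$. If every owner has data and $\bar g_d=C_{o(d)}u$ for all $d$ and a single unit vector $u$, then $\langle\mathbb E\Phi(B),u\rangle=0$.

In other words, an unconditional guarantee in expectation would prevent learning even when all gradients agree.

#### 3.3.3 Optimality of WF-SGD

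Let $\mathcal B(m,k)$ be the set of batches whose profile is coordinatewise at least $(m,k)$. Below we assume $m\ge\max_na_n$, which says that the margin is at least one datum's contribution.

**Theorem 3.8 (Optimal progress).** Let $r>N$, and let $(m,k)$ be admissible with $m\ge\max_na_n$. Then

$$\frac{m\Lambda(m,k)}{42}\ \le\ \sup_{\Phi\text{ free}}\ \inf_{B\in\mathcal B(m,k)}\operatorname{prog}(\Phi,B)\ \le\ 840\,m\Lambda(m,k).$$

The single aggregator $\Phi_{\rm WF}$ achieves the left bound for all profiles at once.

The competing aggregators may know $(m,k)$, inspect individual gradients and losses, and cause MID on other batches. The proof has two further consequences.

- **Other balance targets.** The $b_n$ may be any positive public normalizers. Varying them prescribes any ratio of progress between owners, so the theorem covers every positive ray of the tradeoff.
- **Other mechanisms.** Suppose a mechanism has order-2 Rényi divergence at most $\bar\epsilon_n$ for owner $n$, and covariance at most $\sigma^2I$ on every input. By Cauchy–Schwarz (the Hammersley–Chapman–Robbins inequality), one datum moves its mean by at most $\sigma\sqrt{e^{\bar\epsilon_n}-1}$. The right bound then holds for this mean, with $b_n$ in (1) replaced by $\sigma\sqrt{e^{\bar\epsilon_n}-1}/a_n$.

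Could one rule be near-optimal on each individual batch? Let $\operatorname{OPT}(B)$ be the supremum of $\operatorname{prog}(\Phi,B)$ over all free, MID-free $\Phi$.

**Theorem 3.9 (No instance-optimal rule).**

(a) Every free, MID-free $\Phi$ satisfies $\|\Phi(B)\|\le b_nk_n+C_n$ for all $B$ and $n$.

(b) If $m\ge\max_na_n$, then $m\kappa/3\le\operatorname{OPT}(B)\le2m\kappa$. Moreover, $\operatorname{prog}(\Phi_{\rm WF},B)\ge\operatorname{OPT}(B)/(84\sqrt N)$.

(c) Let $r>N$. For all budgets and every free $\Phi$, some batch with $m\ge\max_na_n$ has $\operatorname{prog}(\Phi,B)\le5040\operatorname{OPT}(B)/\sqrt N$.

Since $k_n\le\|g_n\|$, part (a) says that a free, MID-free update is no longer than any one owner's summed gradient, up to one datum. Hence no positive multiple of a non-conflicting rule that averages agreeing gradients can be free.

## 4 Examples

**Two owners.** Let $g_1,g_2$ be unit vectors at an obtuse angle $\angle<\pi$, and let $b_1\le b_2$. IDP-SGD gives owner 1 progress $b_1+b_2\cos\angle$, which is negative for large $b_2$. Here $m=\cos(\angle/2)$ and $k_1=k_2=\sin\angle$. WF-SGD gives both owners at least $b_1\cos(\angle/2)\sin(\angle)/60$, however large $b_2$ is.

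**Many private owners.** Suppose $h$ owners have $b_n=b$ and $k_n=k$, while the others have budgets large enough that their terms in (1) vanish. Then

$$\Lambda=b\big(\sqrt{mk}+k/\sqrt h\big).$$

**The optimal progress falls as $1/\sqrt h$ until $h\approx k/m$, and then levels off at order $b\,m^{3/2}k^{1/2}$.** So the number of private owners matters even when each one's budget and ideal progress are fixed.

**When weaker privacy helps.** Take $h=1$ above, and suppose two other owners conflict strongly, with $k_n=2m$. Reducing everyone to $b_n=b$ gives $\Lambda\le4bm$, whereas the individual budgets give $\Lambda\ge bk$. The benefit of IDP can therefore be unbounded even when MID is forbidden. However, raising $b_n$ beyond $\Lambda/\sqrt{mk_n}$ does not change $\Lambda$. Chaudhuri & Courtade (2023) found a similar saturation in mean estimation.

## 5 Conclusion and Discussion

A reweighting with INO-SGD's sensitivity can avoid conflict with every owner, and Eq. (1) gives the optimal worst-owner progress up to a universal constant. This determines a one-step form of the IDP-balance-utility tradeoff described by Tian et al. (2026).

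The results have several limits. The constants are not optimized, and we have run no experiments, so we claim no practical advantage over INO-SGD. The lower bound concerns progress per step rather than final accuracy. It requires $r>N$ and a bound on the noise variance in every direction. Mechanisms that place much larger noise along a few data-dependent directions are not covered and may do better.

## A Additional Theoretical Results

Throughout, $u$ and $v_n$ denote maximizers in Def. 3.3 unless otherwise specified.

### A.1 Properties of the Profile

**Lemma A.1.** Suppose $m>0$.

(a) For $\lambda\ge0$, we have $\|g\lambda\|\ge m\sum_n\lambda_n$ and $\|g\lambda\|\ge k_n\lambda_n$. The profile is admissible.

(b) $\Lambda(m,k)$ is nondecreasing in each argument and homogeneous of degree one. Also, $\kappa/\sqrt N\le\Lambda\le2\kappa$.

(c) Suppose $\|g'\lambda-g\lambda\|\le x\|g\lambda\|$ for all $\lambda\ge0$. Then each of $m$, $k_n$ and $\Lambda$ at $g'$ lies between $(1-x)_+$ and $1+x$ times its value at $g$.

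*Proof.* (a) The two inequalities follow from the minimum formulas by scaling. The first gives $k_n\ge m$. Applying the second to a minimizer for $m$ gives $1=\sum_n\lambda_n\le\sum_nm/k_n$.

(b) The $n$-th term of (1) equals $k_n^{-1}\big(\Lambda/(b_n\sqrt{k_n})-\sqrt m\big)_+^2$. It is continuous and unbounded in $\Lambda$, vanishes at $\Lambda=0$, and increases strictly where positive. So (1) has a unique solution.

The term is nonincreasing in $m$ and $k_n$, and is unchanged when $(\Lambda,m,k)$ is scaled. This gives monotonicity and homogeneity. Each term is at most $1$ and $m\le k_n$, so $\Lambda\le2b_nk_n$. Each term is also at most $\Lambda^2/\kappa^2$, so $\Lambda\ge\kappa/\sqrt N$.

(c) Apply the minimum formulas, and then (b). ∎

### A.2 Proof of Theorem 3.5

The case $m=0$ is trivial, with all weights zero. Otherwise, put $z=g\lambda$ and $p_n=(y_n-1)_+$. Eq. (1) and Line 3 give

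$$\sum_n\frac{p_n^2}{k_n}=\frac1m,\qquad t_n=1+p_n^2,\qquad\tau_n=\frac{y_n^2mk_n}{9}. \tag{3}$$

The program in Line 4 is strongly convex, and its optimality conditions are

$$\lambda_n\ge0,\qquad R_n:=\langle z,g_n\rangle+\tau_n\lambda_n-t_n\ge0,\qquad\lambda_nR_n=0. \tag{4}$$

Consider $\zeta=u/m+\sum_np_n^2v_n/k_n$. It satisfies $\langle\zeta,g_n\rangle\ge t_n$ for every $n$, and $\|\zeta\|\le2/m$ by (3). Summing $\lambda_nR_n=0$ gives

$$\|z\|^2+\sum_n\tau_n\lambda_n^2=\sum_nt_n\lambda_n\le\langle\zeta,z\rangle\le\frac2m\|z\|.$$

Together with Lemma A.1(a), this yields

$$\|z\|\le\frac2m,\qquad\sum_n\tau_n\lambda_n^2\le\frac1{m^2},\qquad\lambda_n\le\frac2{mk_n}. \tag{5}$$

By (3)–(5),

$$\langle z,g_n\rangle\ge t_n-\tau_n\lambda_n\ge1+(y_n-1)_+^2-\tfrac29y_n^2\ge\tfrac57,$$

where the last minimum is attained at $y_n=9/7$. Multiplying $z$ by $m\Lambda/30$ gives both displayed claims. Finally, $0\le\rho_n\le\Lambda/(15b_nk_n)\le2/15$. ∎

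### A.3 Proof of Theorem 3.4

Let $g'$ be obtained from $g$ by adding $\delta$ to $g_j$. It suffices to show that, at every $g$,

$$\|\Phi_{\rm WF}(g')-\Phi_{\rm WF}(g)\|\le b_j\|\delta\|+o(\|\delta\|). \tag{6}$$

Indeed, a map with this pointwise bound everywhere is $b_j$-Lipschitz along every segment.

**Case $m=0$.** We may assume $m(g')>0$, as otherwise both outputs vanish. Choose a nonzero $\mu\ge0$ with $g\mu=0$. Then $g'\mu=\mu_j\delta\ne0$, so $\mu_j>0$ and $k_j(g')\le\|\delta\|$. Thm. 3.5 and Lemma A.1(b) give $\|\Phi_{\rm WF}(g')\|\le2b_j\|\delta\|/15$.

**Case $m>0$.** Primes denote values at $g'$, and $\Delta$ denotes the change from $g$ to $g'$. Put $x=\|\delta\|/k_j$ and assume $x<1$.

*Step 1: The parameters move slowly.* For $\mu\ge0$, we have $\|g'\mu-g\mu\|=\mu_j\|\delta\|\le x\|g\mu\|$. By Lemma A.1(c), each of $m$, $k_n$ and $\Lambda$ changes by a relative amount of at most $x$. Up to $o(x)$,

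$$|\Delta y_n|\le2xy_n,\quad|\Delta t_n|\le4xp_ny_n,\quad|\Delta\tau_n|\le2x\tau_n,\quad|\Delta(m\Lambda)|\le2xm\Lambda. \tag{7}$$

The second bound uses that $y\mapsto(y-1)_+^2$ is continuously differentiable.

*Step 2: Compare the two programs.* We use the usual monotonicity argument for strongly convex programs. Put

$$\beta_n=\Delta t_n-\lambda_n\Delta\tau_n-\mathbf 1_{n=j}\langle\delta,z\rangle.$$

Then $\Delta R_n=\langle\Delta z,g_n'\rangle+\tau_n'\Delta\lambda_n-\beta_n$ and $g'\Delta\lambda=\Delta z-\lambda_j\delta$. By (4), $\Delta\lambda_n\Delta R_n=-\lambda_n'R_n-\lambda_nR_n'\le0$. Summing over $n$ gives

$$\|\Delta z\|^2-\lambda_j\langle\delta,\Delta z\rangle\le\sum_n\big(\beta_n\Delta\lambda_n-\tau_n'(\Delta\lambda_n)^2\big)\le\frac14\sum_n\frac{\beta_n^2}{\tau_n'}.$$

Therefore

$$\|\Delta z\|\le\lambda_j\|\delta\|+\frac12\Big(\sum_n\frac{\beta_n^2}{\tau_n'}\Big)^{1/2}. \tag{8}$$

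*Step 3: Bound the three parts of $\beta$.* By (3), (5) and (7), up to $o(x)$,

$$\Big(\sum_n\frac{(\Delta t_n)^2}{\tau_n}\Big)^{1/2}\le12x\Big(\sum_n\frac{p_n^2}{mk_n}\Big)^{1/2}=\frac{12x}m,$$

$$\Big(\sum_n\frac{(\lambda_n\Delta\tau_n)^2}{\tau_n}\Big)^{1/2}\le\frac{2x}m,\qquad\frac{|\langle\delta,z\rangle|}{\sqrt{\tau_j}}\le\frac{6b_j\|\delta\|}{m\Lambda}.$$

The first bound is where Eq. (1) removes the dependence on $N$. Since $\tau_n'/\tau_n\to1$ and $\lambda_j\|\delta\|\le2x/m$, Eq. (8) gives

$$m\|\Delta z\|\le9x+3b_j\|\delta\|/\Lambda+o(x).$$

Finally, $|\Delta(m\Lambda)|\,\|z\|\le4x\Lambda+o(x)$, and $x\Lambda\le2b_j\|\delta\|$ by Lemma A.1(b). Hence

$$\|\Delta(m\Lambda z)\|\le13x\Lambda+3b_j\|\delta\|+o(x)\le29b_j\|\delta\|+o(x).$$

Dividing by $30$ proves (6). One datum changes $g_j$ by at most $C_j/b_j$, so $\Phi_{\rm WF}$ is free. ∎

### A.4 Proof of Theorem 3.6

Put $x=\max_n\|g_n(B)-\nabla\mathcal L_n\|/m$, so that $\mathbb Ex^2\le1/400$ and $\mathbb Ex\le1/20$. By Lemma A.1(a), part (c) of that lemma applies with this $x$. The batch values therefore satisfy $\hat m\hat\Lambda\ge(1-2x)m\Lambda$ and $\hat\Lambda\le(1+x)\Lambda$. By Thm. 3.5,

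$$\mathbb E\langle\Phi_{\rm WF},\nabla\mathcal L_n\rangle\ge m\Lambda\,\mathbb E\Big[\frac{1-2x}{42}-\frac{x(1+x)}{15}\Big]\ge\frac{m\Lambda}{60},\qquad\mathbb E\|\Phi_{\rm WF}\|^2\le\Lambda^2.$$

Smoothness now bounds the expected change in $\mathcal L_n$ by

$$-\frac{\eta m\Lambda}{60}+\frac{L\eta^2}2(\Lambda^2+r\sigma^2)\le-\frac{\eta m\Lambda}{120}.\qquad∎$$

### A.5 Proof of Theorem 3.8

The left inequality follows from Thms. 3.4 and 3.5 and the monotonicity of $\Lambda$. For the right inequality, fix a free $\Phi$.

*Proof outline.* We arrange owners in pairs and let each pair hide one sign in a small part of its data. An update that helps every owner must correlate with these signs, and sensitivity limits that correlation. We average over the signs, as in Assouad's (1983) method.

**Step 1: Choose the owners.** Put $\omega_n=\big(\Lambda/(b_nk_n)\big)^2$, and call $n$ *active* if $\omega_n>m/k_n$. By (1), the active $\omega_n$ sum to at least $1$. Relabel so that the active owners come first, in nonincreasing order of $\omega_n$.

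Let $h$ be the least index with $\sum_{n\le h}\omega_n\ge1$. If $h\ge2$, this sum is less than $2$. If $h=1$, we have $m/k_1\le1$. In both cases $\sum_{n\le h}m/k_n\le2$. By admissibility, there is $H\ge h$ with

$$1\le S:=\sum_{n\le H}m/k_n\le2.$$

Partition $\{1,\dots,H\}$ into $J$ blocks. Block 1 is $\{1\}$. The pairs $\{2,3\},\{4,5\},\dots$ that lie within $\{1,\dots,h\}$ are blocks, and all remaining blocks are singletons.

For a pair $i$, let $w_i$ be the smaller $\omega_n$ of its two members. Let $W=\sum_iw_i$ and $\pi_i=w_i/W$. Since the $\omega_n$ are sorted, $1\le\sum_{n\le h}\omega_n\le2(\omega_1+W)$. Hence

$$\omega_1\ge1/4\quad\text{or}\quad W\ge1/4. \tag{9}$$

**Step 2: Construct the batches.** Choose $f_1,\dots,f_J$ with $\langle f_i,f_j\rangle=\mathbf 1_{i=j}-1/J$. These are the vertices of a centered simplex, and they sum to zero. Orthogonally to them, choose orthonormal vectors $e_0$, $e_*$, and one $e_i$ for each pair $i$. This uses $H+1\le r$ dimensions.

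Given signs $s=(s_0,(s_i)_{i\text{ a pair}})$, define

$$\phi_i=f_i+\mathbf 1_{i=1}s_0e_0\ \text{ for each block},\qquad\xi_i=2\sqrt{\pi_i}\,e_i-2s_i\pi_ie_0\ \text{ for each pair},$$

$$g_n=\begin{cases}5k_n\phi_i&\text{if block }i\text{ is }\{n\},\\ 5k_n(\phi_i\pm\xi_i)&\text{if }n\text{ is in pair }i\text{, with opposite signs for the two members},\\ 5k_ne_*&\text{if }n>H.\end{cases}$$

To check the profile, let

$$V_j=f_j-f_1+s_0\Big(e_0+\sum_is_i\sqrt{\pi_i}\,e_i\Big)+e_*.$$

Then $\|V_j\|\le\sqrt5$, $\langle V_j,\phi_i\rangle=\mathbf 1_{i=j}$ and $\langle V_j,\xi_i\rangle=0$. So $\langle V_j,g_n\rangle=5k_n$ if $n$ is in block $j$ or $n>H$, and it is zero otherwise. Thus $k_n(g)\ge\sqrt5k_n$.

Now average the $V_j$ with weights $\sum_{n\in\text{block }j}m/(Sk_n)$, which sum to one. The result has norm at most $\sqrt5$ and inner product at least $5m/2$ with every $g_n$. Thus $m(g)\ge m$.

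The only part of $g_n$ that depends on $s$ is a term $\pm c_ne_0$. Here $c_1=5k_1$, $c_n=10k_n\pi_i$ for $n$ in pair $i$, and $c_n=0$ otherwise. Realize this term with $\lceil c_n/a_n\rceil$ data, and realize the rest of $g_n$ with data that do not depend on $s$. This gives batches $B^s\in\mathcal B(m,k)$.

Write $\Phi^s=\Phi(B^s)$. Flipping a sign replaces only the data that encode it. Since $\Phi$ is free,

$$\|\Phi^s-\Phi^{s'}\|\le2\sum_n(b_nc_n+C_n) \tag{10}$$

whenever $s$ and $s'$ differ in one sign. The sum is over the one or two owners holding that sign.

**Step 3: Consequences of progress.** Let $P=\min_s\operatorname{prog}(\Phi,B^s)$. We may assume $P>0$. For a singleton block, $\langle\Phi^s,\phi_i\rangle\ge P/(5k_n)$. For a pair $\{n,n'\}$, the two progress inequalities give

$$\langle\Phi^s,\phi_i\rangle\ge\frac P{10}\Big(\frac1{k_n}+\frac1{k_{n'}}\Big),\qquad\langle\Phi^s,\phi_i\rangle\ge|\langle\Phi^s,\xi_i\rangle|.$$

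Put $X^s=\langle\Phi^s,e_0\rangle$. Since $\sum_i\phi_i=s_0e_0$ and $S\ge1$, summing over blocks gives

$$s_0X^s\ge\frac P{10m},\qquad s_0X^s\ge\sum_{i\text{ a pair}}|\langle\Phi^s,\xi_i\rangle|. \tag{11}$$

**Step 4: The two cases of (9).** Suppose $\omega_1\ge1/4$. Then $C_1\le b_1m\le b_1k_1\le2\Lambda$. Flipping $s_0$ and applying (10) and (11) gives

$$\frac{2P}{10m}\le2(5b_1k_1+C_1)\le24\Lambda.$$

So $P\le120m\Lambda$.

Suppose instead that $W\ge1/4$, and fix $s_0=1$. By (11),

$$-X^s\le\sum_is_i\langle\Phi^s,\xi_i\rangle=2\sum_is_i\sqrt{\pi_i}\langle\Phi^s,e_i\rangle-2X^s.$$

Average over independent uniform signs $s_i$. By (10), $\mathbb E[s_i\langle\Phi^s,e_i\rangle]\le\sum_{n\in i}(b_nc_n+C_n)$. Therefore

$$\frac P{10m}\le\mathbb EX^s\le2\sum_i\sqrt{\pi_i}\sum_{n\in i}(b_nc_n+C_n).$$

For $n$ in pair $i$, we have $\omega_n\ge W\pi_i\ge\pi_i/4$, so $b_nc_n=10\pi_i\Lambda/\sqrt{\omega_n}\le20\Lambda\sqrt{\pi_i}$. Since $n$ is active, we also have $C_n\le b_nm\le b_nk_n\omega_n=\Lambda\sqrt{\omega_n}$.

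A pair exists in this case, so $h\ge3$ and $\sum_{n\le h}\omega_n<2$. Cauchy–Schwarz then gives $\sum_i\sum_{n\in i}\sqrt{\pi_i\omega_n}\le2$. Hence $P/(10m)\le2(40+2)\Lambda$, that is, $P\le840m\Lambda$. ∎

### A.6 Proof of Theorem 3.9

(a) Assume $\Phi(B)\ne0$, and let $e=\Phi(B)/\|\Phi(B)\|$. Let $\lambda$ attain the minimum that defines $k_n$, and let $\varepsilon>0$. Add $\lceil(k_n+\varepsilon)/a_n\rceil$ data of owner $n$ that shift $g_n$ by $-g\lambda-\varepsilon e$.

The new batch $B'$ has $g'\lambda=-\varepsilon e$. Since $\Phi$ is MID-free, $\langle\Phi(B'),e\rangle\le0$. Thus

$$\|\Phi(B)\|\le\|\Phi(B)-\Phi(B')\|\le b_n(k_n+\varepsilon)+C_n.$$

Now let $\varepsilon\to0$.

(b) We have $\operatorname{prog}(\Phi,B)\le m\|\Phi(B)\|$ and $C_n\le b_nk_n$. So (a) gives $\operatorname{OPT}(B)\le2m\kappa$. The claim about $\Phi_{\rm WF}$ then follows from Thm. 3.5 and $\Lambda\ge\kappa/\sqrt N$.

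For the lower bound on $\operatorname{OPT}(B)$, fix $g=g(B)$ together with its $u$, $v_n$ and $\kappa$. For any $g'$, put $\delta_n=b_n\|g_n'-g_n\|$ and $\delta=\sum_n\delta_n$. Define

$$w=(\kappa-\delta)u+\sum_n\delta_nv_n,\qquad\Psi(g')=\frac{(\kappa-\delta)_+}{3\kappa}\,w.$$

When $\delta\le\kappa$, we have $\|w\|\le\kappa$, so $\langle w,g_n'\rangle\ge\delta_nk_n-\kappa\delta_n/b_n\ge0$. Hence $\Psi$ is MID-free.

For $\delta<\kappa$, the derivative of $\Psi$ in $\delta_n$ is $\big(-w+(\kappa-\delta)(v_n-u)\big)/(3\kappa)$, which has norm at most $1$. Since $\Psi$ is continuous and vanishes for $\delta\ge\kappa$, it is free. Its progress at $g$ is $m\kappa/3$.

(c) Take $k_n=\kappa/b_n$ and $m=\kappa/\sum_nb_n$, with $\kappa$ large enough that $m\ge\max_na_n$. Then $\sum_nm/k_n=1$, so this profile is admissible. By (1) and the triangle inequality,

$$\sqrt N\,\Lambda/\kappa\le1+\Big(\sum_nm/k_n\Big)^{1/2}=2.$$

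App. A.5 supplies $B\in\mathcal B(m,k)$ with progress at most $1680m\kappa/\sqrt N$. By (b), $\operatorname{OPT}(B)\ge m\kappa/3$. ∎

### A.7 Proofs of Propositions 3.2 and 3.7

*Proof of Prop. 3.2.* Let $M_n=C_n\sum_{o(d)=n}\rho_d$, and relabel so that $M_1$ is the smallest. Then $M:=\sum_{n>1}M_n$ is positive and at least $2M_1$.

Put $u_\pm=(\pm\sqrt{21}/5,\ 2/5)$. Give owner 1's data the gradient $C_1u_-$, and give every other owner's data the gradient $C_nu_+$. The weights do not depend on this choice, and

$$\langle\Phi(B),u_-\rangle=M_1-\tfrac{17}{25}M<0.\qquad∎$$

*Proof of Prop. 3.7.* We invert the sampling operator. The same inversion, and its instability below rate $1/2$, appears in lossy population recovery (see Moitra & Saks, 2013).

Write $q=q_1$. Add $j$ identical data of owner 1 with gradient $-C_1u$, and let $F(j)=\langle\mathbb E\Phi(B),u\rangle$. For $j>|D_1|$, the expected gradients of owners 1 and 2 point in opposite directions, so $F(j)=0$.

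Let $\varphi(i)$ be the same expectation given that exactly $i$ of the added data are sampled. Then $F(j)=\sum_i\binom jiq^i(1-q)^{j-i}\varphi(i)$. Binomial inversion gives

$$\varphi(i)=(1-1/q)^i\,Q(i),\qquad Q(i)=\sum_{j\le|D_1|}\binom ij(q-1)^{-j}F(j).$$

Here $Q$ is a polynomial and $|1-1/q|>1$. Since $\Phi$ is free, $|\varphi(i)|\le|\varphi(0)|+iC_1$. This forces $Q\equiv0$, so $F(0)=Q(0)=0$. ∎
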